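# BALANCED SLOPES AND DIFFERENTIABILITY OF ABSOLUTELY MINIMIZING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rates of ascent and descent of an absolutely minimizing Lipschitz function agree at every point. We study when this balance forces differentiability. Every absolutely minimizing function on an open subset of $L^p(\mu)$, $1<p<3$, is shown to be Fréchet differentiable at every point, for any measure $\mu$. In particular, the Evans–Smart theorem holds for the $\ell_p$ norms on $\mathbb R^n$ with $1<p<3$, which answers a question of Fa, Wang and Zhou in this range. The same conclusion holds for uniformly smooth, 2-uniformly convex renormings of Hilbert spaces. It also holds for smooth norms on $\mathbb R^n$ whose dual norm is locally $C^{1,1}$ outside a totally disconnected set of directions. The case $p\ge3$ is not settled.

**Key words:** slope, stationarity, absolutely minimizing function, infinity Laplacian, Fréchet differentiability, uniform convexity.

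## 1 Introduction

Kruger [10] measures the descent and the ascent of a function $\varphi$ near a point $x$ by the quantities

$$\theta_\rho[\varphi](x)=\inf_{B_\rho(x)}\varphi-\varphi(x),\qquad \theta^+_\rho[\varphi](x)=\sup_{B_\rho(x)}\varphi-\varphi(x) \tag{1}$$

and by several related local constants. At a point of Fréchet differentiability all his basic constants equal the norm of the derivative, up to sign. He also considers the converse, and shows by an example in the maximum norm that equal rates of ascent and descent need not give differentiability [10, Remark 6 and Example 7].

We study this converse for functions whose ascent and descent are balanced in a stronger sense: $\theta^+_\rho$ is convex in $\rho$ and $\theta_\rho$ is concave in $\rho$. This class contains Kruger's example. It also contains all absolutely minimizing Lipschitz functions [3], which in Euclidean space are the infinity harmonic functions. Every bounded Lipschitz function on a nonempty closed subset of a Banach space has an absolutely minimizing extension [12].

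For the Euclidean norm, Savin [13] proved that absolutely minimizing functions are $C^1$ in the plane, and Evans and Smart [7] proved that they are everywhere differentiable in $\mathbb R^n$. A recent preprint [11] obtains interior $C^{1,\alpha}$ estimates in every finite dimension.

Less is known for other norms. Fa, Wang and Zhou [9] proved $C^1$ regularity for all smooth norms in the plane, and asked whether differentiability holds for the $\ell_p$ norms when $n\ge3$. The closest result in those dimensions is due to Fa, Miao and Zhou [8]. It requires the Hessian of the Hamiltonian to be locally bounded above and below by positive constants. For the $\ell_p$ norm the lower bound fails when $p<2$ and the upper bound fails when $p>2$.

Theorem 1 below answers the question for $1<p<3$. The estimates do not depend on the dimension, and give Fréchet differentiability in every $L^p(\mu)$ in this range. For general smooth norms on $\mathbb R^n$ we remove the lower bound entirely, and allow the upper bound to fail on a totally disconnected set of directions. For $p\ge3$ we obtain only a necessary condition for nondifferentiability. We do not prove that the derivative is continuous everywhere.

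The plan of comparing a coarse linear approximation with the behaviour at a much finer scale comes from [7], as does the use of the squared deviation from that approximation. We replace the regularized equation of [7] by a finite difference inequality of the kind found in [1, 2], combined with doubling of variables [6]. The main new ingredient is a penalty that depends jointly on the position and on the offset between the two points. For $p>2$ it degenerates at exactly the rate needed to cancel the singularity of the duality map.

Section 2 collects the basic properties of balanced functions. The main theorem is stated in Section 3. Section 4 proves the two-scale estimate, assuming that a suitable penalty exists, and Section 5 constructs the penalties. The proofs are completed in Section 6.

Throughout, $X$ is a real Banach space and $\Omega\subset X$ is open. Closed balls are written $B_\rho(x)$, with $B_\rho=B_\rho(0)$ and $B=B_1$. The Lipschitz constant of $\varphi$ on $A$ is $\operatorname{Lip}(\varphi,A)$. We use the facts that a uniformly smooth space is reflexive and has a uniformly convex dual, and that $L^p(\mu)$ is uniformly convex and uniformly smooth for $1<p<\infty$.

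## 2 Balanced Functions

The results of this section go back, in finite dimensions, to [4, 5]; see also [3, 9]. We include proofs that do not use compactness.

**Definition 1.** A locally Lipschitz function $\varphi:\Omega\to\mathbb R$ is

(i) *absolutely minimizing* if $\operatorname{Lip}(\varphi,\overline W)=\operatorname{Lip}(\varphi,\partial W)$ for every nonempty bounded open set $W$ with $\overline W\subset\Omega$;

(ii) *balanced* if for every $x^\circ\in\Omega$ there is $\rho_0>0$ such that, for all $x\in B_{\rho_0}(x^\circ)$, the function $\rho\mapsto\theta^+_\rho[\varphi](x)$ is convex and the function $\rho\mapsto\theta_\rho[\varphi](x)$ is concave on $[0,\rho_0]$.

**Proposition 1.** *Absolutely minimizing functions are balanced.*

*Proof.* Work inside a ball on which $\varphi$ is Lipschitz. Put $m(\rho)=\sup_{B_\rho(x)}\varphi$, take $0\le\rho_1<\rho_2$, and let

$$b=\frac{m(\rho_2)-m(\rho_1)}{\rho_2-\rho_1}\ge0,\qquad c(y)=m(\rho_1)+b(\|y-x\|-\rho_1).$$

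Suppose that $W=\{y:\rho_1<\|y-x\|<\rho_2,\ \varphi(y)>c(y)\}$ contains a point $y$. Since $\varphi\le c$ on both bounding spheres, $\varphi=c$ on $\partial W$. Hence $\operatorname{Lip}(\varphi,\overline W)\le b$.

Let $z$ be the first point of $\partial W$ on the segment from $y$ to $x$. Then $\varphi(y)\le c(z)+b\|y-z\|=c(y)$, a contradiction. Thus $m(\rho)\le m(\rho_1)+b(\rho-\rho_1)$ on $[\rho_1,\rho_2]$, so $m$ is convex. The same argument applies to $-\varphi$. □

The basic constants of [10] are

$$\theta[\varphi](x)=\limsup_{\rho\downarrow0}\frac{\theta_\rho[\varphi](x)}\rho,\qquad \tau[\varphi](x)=\liminf_{y\to x}\frac{\min(\varphi(y)-\varphi(x),0)}{\|y-x\|},$$

together with $\theta^+[\varphi]=-\theta[-\varphi]$ and $\tau^+[\varphi]=-\tau[-\varphi]$. We also use the upper semicontinuous function

$$s(x)=\lim_{\rho\downarrow0}\operatorname{Lip}(\varphi,B_\rho(x)).$$

**Proposition 2.** *If $\varphi$ is balanced and $x\in\Omega$, then*

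$$\theta^+_\rho[\varphi](x)\ge\rho s(x),\qquad \theta_\rho[\varphi](x)\le-\rho s(x)$$

*for all small $\rho$. Consequently $\theta^+=\tau^+=-\theta=-\tau=s$ on $\Omega$.*

*Proof.* Fix a small $\rho$. Since $\theta^+_0=0$, convexity gives

$$\varphi(z)-\varphi(y)\le\theta^+_{\|z-y\|}[\varphi](y)\le\|z-y\|\,\theta^+_\rho[\varphi](y)/\rho$$

for $y,z$ near $x$. The function $y\mapsto\theta^+_\rho[\varphi](y)$ is continuous at $x$, so the first inequality follows. The second is the first for $-\varphi$. Finally, none of the four constants exceeds $s(x)$ in absolute value. □

**Proposition 3.** *Let $X$ be uniformly smooth, $\varphi$ balanced and $s(x^\circ)>0$. There are unit functionals $\ell_\rho\in X^*$ such that*

$$\sup_{\|h\|\le\rho}\big|\varphi(x^\circ+h)-\varphi(x^\circ)-s(x^\circ)\langle\ell_\rho,h\rangle\big|=o(\rho)\qquad(\rho\downarrow0). \tag{2}$$

*Proof.* Assume $x^\circ=0$, $\varphi(0)=0$ and $s(0)=1$. Fix $\lambda\in(0,1)$. Choose $T>2$ so that any unit functionals with $\|\ell+\ell'\|\ge2-5/T$ satisfy $\|\ell-\ell'\|\le\lambda$.

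Put $K=\operatorname{Lip}(\varphi,B_{T\rho})$ and $u(x)=\varphi(\rho x)/(K\rho)$. Then $u$ is 1-Lipschitz on $B_T$, and $K\to1$ as $\rho\downarrow0$. By Proposition 2, for small $\rho$ there are $a,b\in B_T$ with $u(a)\ge T-\lambda$ and $u(-b)\le-T+\lambda$. A unit functional $\ell$ norming $a+b$ then satisfies $\langle\ell,a\rangle\ge T-2\lambda$ and $\langle\ell,b\rangle\ge T-2\lambda$.

Let $x\in B$, and let $\ell'$ be a unit functional norming $a-x$. Then $\langle\ell',a\rangle\ge\|a\|-2\ge T-\lambda-2$. Hence $\|\ell+\ell'\|\ge2-5/T$, and

$$u(x)\ge u(a)-\langle\ell',a-x\rangle\ge\langle\ell,x\rangle-2\lambda.$$

The same argument for $x\mapsto-u(-x)$ and $b$ gives $u(x)\le\langle\ell,x\rangle+2\lambda$. Since $\lambda$ is arbitrary, (2) follows. □

If $\ell_\rho$ converges in norm as $\rho\downarrow0$, then (2) says that $\varphi$ is Fréchet differentiable at $x^\circ$. The difficulty is that $\ell_\rho$ might rotate.

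**Example 1.** Near the origin of the Euclidean plane $\mathbb C$, let $\varphi(z)=\operatorname{Re}\big(ze^{i\log\log(1/|z|)}\big)$ and $\varphi(0)=0$. This Lipschitz function satisfies $\tau+\tau^+=0$ everywhere and satisfies (2) at $0$, but it is not differentiable there. Examples of this kind are well known; compare [4].

## 3 Differentiability

A norm is *2-uniformly convex* if, for some $\kappa_0>0$,

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+\kappa_0\|y\|^2\qquad(x,y\in X). \tag{3}$$

When $\dim X<\infty$, let $\Sigma$ be the set of unit functionals that have no neighbourhood in $X^*$ on which the dual norm is $C^{1,1}$.

**Theorem 1.** *Let $\varphi:\Omega\to\mathbb R$ be balanced, for instance absolutely minimizing. Then $\varphi$ is Fréchet differentiable at every point of $\Omega$ in each of the following cases:*

*(i) $X=L^p(\mu)$ with $1<p<3$ and $\mu$ an arbitrary measure;*

*(ii) $X$ is isomorphic to a Hilbert space, and its norm is uniformly smooth and 2-uniformly convex;*

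*(iii) $X$ is finite-dimensional and smooth, and $\Sigma$ is totally disconnected.*

*In any finite-dimensional smooth space, if $\varphi$ is not differentiable at $x^\circ$, then $s(x^\circ)>0$ and every limit point of $\ell_\rho$ as $\rho\downarrow0$ belongs to $\Sigma$.*

Smoothness cannot be omitted.

**Example 2.** Suppose that a unit vector $e$ has two distinct norming functionals $\ell_1,\ell_2$. The function $\varphi=\max(\ell_1,\ell_2)$ is 1-Lipschitz and satisfies $\varphi(x+te)=\varphi(x)+t$. Every nonempty bounded open set has two boundary points on a line parallel to $e$, so $\varphi$ is absolutely minimizing. It is not differentiable at $0$. For the maximum norm on $\mathbb R^2$ this is Rubinov's example [10, Example 7].

For continuous $\varphi$, Kruger's strict constant is $\hat\tau[\varphi](x^\circ)=\limsup_{x\to x^\circ}\tau[\varphi](x)$, where $x=x^\circ$ is allowed [10, Theorem 1]. For balanced functions it detects strict differentiability.

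**Corollary 1.1.** *In cases (i) and (ii), $\varphi$ is strictly differentiable at $x^\circ$ if and only if $\hat\tau[\varphi](x^\circ)=\tau[\varphi](x^\circ)$. This holds on a dense $G_\delta$ subset of $\Omega$.*

**Remark 1.** For the $\ell_p$ norm on $\mathbb R^n$ with $3\le p<\infty$, the last assertion of Theorem 1 gives differentiability wherever some limit point of $\ell_\rho$ has no zero coordinate. We do not know whether points of nondifferentiability can occur in this range.

The proofs of the theorem and its corollary are given in Section 6.

## 4 Comparison of Two Scales

In this section $X$ is reflexive. For $r>1$ with conjugate exponent $r'$, put

$$L(\xi)=\frac{\|\xi\|^r}r,\qquad H(P)=\frac{\|P\|^{r'}}{r'},\qquad D(\xi,P)=L(\xi)+H(P)-\langle P,\xi\rangle\ge0.$$

For each $P\in X^*$ choose $j(P)\in X$ with $D(j(P),P)=0$. Then

$$D(\xi,P)=L(\xi)-L(j(P))-\langle P,\xi-j(P)\rangle. \tag{4}$$

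For a differentiable function $\psi$ on $X\times X$, write $\psi_x,\psi_k$ for its partial derivatives at $(x,k)$. Its Taylor remainder at that point is

$$\Delta(\alpha,\beta)=\psi(x+\alpha,k+\beta)-\psi(x,k)-\langle\psi_x,\alpha\rangle-\langle\psi_k,\beta\rangle.$$

The next definition lists what the proof needs from the space.

**Definition 2.** A set $E$ of unit vectors is *admissible* if there are $r>1$, $\delta>0$, $\kappa>0$ and, for each unit $\ell\in X^*$, a Fréchet differentiable function $\psi:X\times X\to[0,\infty)$ with the following properties.

(A1) If $e_i\in E$, $\xi_i\in B$ and $\|e_i+\xi_i\|\to2$, then $\|e_i-\xi_i\|\to0$.

(A2) $\psi(0,0)\le1$ and $\psi(x,k)\ge\kappa(\|x\|^r+\|k\|^r)-1$.

(A3) For every $M\ge1$ there are $C\ge1$ and $\varepsilon_0\in(0,1/4]$, and for every $\varepsilon\in(0,\varepsilon_0]$ there is $t_0>0$, all independent of $\ell$, such that the following holds. Let $x,k\in B_M$ and $|a|\le2\varepsilon$, and put

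$$P=\frac{\psi_k+a\ell}{1+a},\qquad Q=\psi_k-\varepsilon\psi_x,\qquad v=j(P),\qquad w=j(Q). \tag{5}$$

Then $\|v\|,\|w\|\le C$, and

$$\varepsilon\Delta\Big(tw,\frac t\varepsilon(\xi-w)\Big)+\varepsilon\Delta\Big(-t\zeta,\frac t\varepsilon(\zeta-v)\Big)\le\frac t2\big[D(\xi,P)+D(\zeta,Q)\big]+C\varepsilon t^2 \tag{6}$$

whenever $0<t\le t_0$, $\xi,\zeta\in B$ and $\operatorname{dist}(\xi,E)\le\delta$.

The essential point in (A3) is that $C$ does not depend on $\varepsilon$. This is what allows the fine scale $\sigma$ below to be arbitrarily small.

**Theorem 2.** *Let $E$ be admissible. There is $R\ge1$ such that, for every $c\in(0,1)$, one can find $\eta,\lambda\in(0,1/2]$ with the following property. Suppose that*

*(i) $u$ is 1-Lipschitz on $B_{R+1}$, and for every $x\in B_R$ the function $\rho\mapsto\theta^+_\rho[u](x)$ is convex and the function $\rho\mapsto\theta_\rho[u](x)$ is concave on $[0,1]$;*

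*(ii) $|u-\ell|\le\lambda$ on $B_R$ for a unit functional $\ell$;*

*(iii) $u(2\sigma e)-u(-\sigma e)\ge(3-\eta)\sigma$ for some $e\in E$ and $\sigma\in(0,\lambda]$.*

*Then $\langle\ell,e\rangle\ge1-c$.*

*Proof.* **Step 1: constants.** By (A2) there is $M\ge1$, independent of $\ell$, such that

$$\psi(x,k)\le\|k\|+4\quad\Longrightarrow\quad x,k\in B_M. \tag{7}$$

Take $C$ and $\varepsilon_0$ from (A3), and put $R=M+3$ and $\lambda=c^2/(16C)$.

Write $\eta'=(2M+11)\eta$. Choose $\eta\le\varepsilon_0$ so small that $\eta'\le c/4$ and that, for $e\in E$ and $\xi\in B$, the inequalities

$$L(\xi)+\frac1{r'}-\|\xi\|\le\eta',\qquad \|e+\xi\|\ge1+\|\xi\|-\eta' \tag{8}$$

imply $\|\xi-e\|\le\min(\delta,c/8)$. This is possible by (A1), because the first inequality forces $\|\xi\|\to1$ as $\eta\to0$.

Assume (i)–(iii), and suppose that $\langle\ell,e\rangle<1-c$. Put $\varepsilon=\eta\sigma$, and let $0<t\le\min(t_0,\varepsilon,1/C)$. We shall reach a contradiction for small $t$.

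**Step 2: finite difference inequalities.** Extend $u$ to a 1-Lipschitz function on $X$. For $\rho\ge0$ define

$$S^\rho u(y)=\sup_{\xi\in X}\,[u(y+\rho\xi)-\rho L(\xi)].$$

The Lipschitz bound shows that the supremum may be restricted to $\xi\in B$, and that $0\le S^\rho u-u\le\rho/r'$. Moreover,

$$S^\rho u(y)-u(y)=\sup_{0\le b\le1}\big[\theta^+_{b\rho}[u](y)-\rho b^r/r\big].$$

For $y\in B_R$, this is a convex function of $\rho\in[0,1]$ that vanishes at $0$.

Put $U=S^\sigma u$ and $V=-S^\sigma(-u)$. Given $y\in B_R$, choose $\xi\in B$ such that

$$u(y+(\sigma+t)\xi)-(\sigma+t)L(\xi)\ge S^{\sigma+t}u(y)-t^3. \tag{9}$$

Then

$$U(y+t\xi)\ge S^{\sigma+t}u(y)+tL(\xi)-t^3. \tag{10}$$

For every $v\in X$, convexity of $L$ gives $U(y-tv)\ge S^{\sigma-t}u(y)-tL(v)$. Adding the two inequalities and using convexity in $\rho$, we obtain

$$U(y+t\xi)+U(y-tv)-2U(y)\ge t[L(\xi)-L(v)]-t^3\qquad(v\in X). \tag{11}$$

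Applying this to $-u$, for each $x\in B_R$ we find $\zeta\in B$ such that

$$2V(x)-V(x+tw)-V(x-t\zeta)\ge t[L(\zeta)-L(w)]-t^3\qquad(w\in X). \tag{12}$$

**Step 3: an almost maximal pair.** Put $g=U-\ell$, so that $|g|\le2\lambda$ on $B_R$. For $x,y\in B_R$ let $k=(y-x-\sigma e)/\varepsilon$ and

$$G(x,y)=U(y)-V(x)+\frac\varepsilon{2\lambda}g(y)^2-\varepsilon\psi(x,k).$$

The term containing $g$ lies in $[0,\varepsilon]$.

Let $A=\sigma(3-2/r)=\sigma+2\sigma/r'$. We have $U(\sigma e)\ge u(2\sigma e)-\sigma/r$ and $V(0)\le u(-\sigma e)+\sigma/r$. Thus (iii) and (A2) give $G(0,\sigma e)\ge A-2\varepsilon$.

On the other hand,

$$U(y)-u(y)\le\frac\sigma{r'},\qquad u(y)-u(x)\le\sigma+\varepsilon\|k\|,\qquad u(x)-V(x)\le\frac\sigma{r'}. \tag{13}$$

Therefore $G\le A+\varepsilon(\|k\|+1-\psi(x,k))$, and $G$ is bounded above.

Fix $(x,y)$ with $G(x,y)\ge\sup G-t^3$. Then $G(x,y)\ge A-3\varepsilon$, so (7) gives $x,k\in B_M$ and hence $\|y\|\le M+2$. Also $U(y)-V(x)\ge A-4\varepsilon$. Together with (13), this yields

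$$U(y)-u(y)\ge\sigma\Big(\frac1{r'}-(M+4)\eta\Big),\qquad u(y)-u(x)\ge\sigma(1-4\eta). \tag{14}$$

Choose $\xi$ and $\zeta$ for this pair as in Step 2.

**Step 4: the direction $\xi$ is close to $e$.** Put $z=y+(\sigma+t)\xi$. Convexity in $\rho$, together with (9), (10) and (14), gives

$$\min\Big\{\frac{u(z)-u(y)}{\sigma+t},\ \frac{U(y+t\xi)-U(y)}t\Big\}\ge L(\xi)+\frac1{r'}-(M+5)\eta\ge\|\xi\|-(M+5)\eta. \tag{15}$$

Since $u$ is 1-Lipschitz, the first inequality in (8) follows. By (14), (15) and $t\le\eta\sigma$,

$$\sigma\big(1+\|\xi\|-(M+10)\eta\big)\le u(z)-u(x)\le\|z-x\|\le\sigma\big(\|e+\xi\|+(M+1)\eta\big).$$

This is the second inequality in (8). Hence $\|\xi-e\|\le\min(\delta,c/8)$. Using (15) and $\langle\ell,e\rangle<1-c$, we get

$$g(y+t\xi)-g(y)\ge t\big(\|\xi\|-\langle\ell,\xi\rangle-c/4\big)\ge ct/2. \tag{16}$$

**Step 5: two competing pairs.** Put $a=\varepsilon g(y)/\lambda$, so that $|a|\le2\varepsilon\le1/2$. Define $P,Q,v,w$ by (5). The pairs

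$$(x+tw,\ y+t\xi)\qquad\text{and}\qquad(x-t\zeta,\ y-tv)$$

belong to $B_R\times B_R$. For a function $F$ of $(x,y)$, let $[F]$ be the sum of its values at these two pairs minus $2F(x,y)$. By the choice of $(x,y)$, we have $[G]\le2t^3$.

Expanding the squares and using (16) gives

$$\frac\varepsilon{2\lambda}[g^2]\ge a[U]-at\langle\ell,\xi-v\rangle+\frac{\varepsilon c^2t^2}{8\lambda}.$$

The last term equals $2C\varepsilon t^2$.

At the two pairs, $k$ changes by $t(\xi-w)/\varepsilon$ and $t(\zeta-v)/\varepsilon$, respectively. If $\mathcal E$ denotes the left-hand side of (6), it follows that

$$\varepsilon[\psi]=t\langle\psi_k,\xi-v\rangle+t\langle Q,\zeta-w\rangle+\mathcal E.$$

Combine these relations with (11) and (12), and use (4) and $(1+a)P=\psi_k+a\ell$. We obtain

$$[G]\ge t(1+a)D(\xi,P)+tD(\zeta,Q)-\mathcal E+2C\varepsilon t^2-3t^3.$$

By (6), the right-hand side is at least $C\varepsilon t^2-3t^3$. Thus $C\varepsilon\le5t$, which is false for small $t$. □

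## 5 Construction of Penalties

In this section $C$ and $c$ denote positive constants that may change from line to line. They may depend on $M$, the space and the set $E$, but not on $\ell$, $\varepsilon$ or $t$. In $L^p(\mu)$ they depend only on $p$ and $M$. We continue to write $\mathcal E$ for the left-hand side of (6), and we assume $t\le\varepsilon\le1/4$.

**Proposition 4.** *The unit sphere of $L^p(\mu)$ is admissible for $1<p<3$.*

*Proof.* Take $r=p$. Condition (A1) follows from uniform convexity, and $j$ acts pointwise by $j(P)=|P|^{1/(p-1)}\operatorname{sgn}P$.

Given a unit $\ell\in L^{p'}(\mu)$, put $b=|\ell|^{1/(p-1)}$, so that $\|b\|=1$. Define

$$N=(x^2+k^2+b^2)^{1/2},\qquad \psi(x,k)=\int f(x,k,b)\,d\mu,$$

where

$$f=\begin{cases}N^p,&1<p\le2,\\[2pt] |x|^p+|k|^mN^{p-m},\quad m=\dfrac2{3-p},&2<p<3,\end{cases}$$

and $f(0,0,0)=0$. In the second case $m>p$.

In both cases $f$ is nonnegative, $C^1$ and homogeneous of degree $p$ on $\mathbb R^3$, and $f+|b|^p\ge cN^p$. Hence $\psi$ is Fréchet differentiable, with $\psi_x=f_x$ and $\psi_k=f_k$, and (A2) holds.

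Since $|f_x|+|f_k|+|\ell|\le CN^{p-1}$, the functions in (5) satisfy, pointwise,

$$|P-f_k|+|Q-f_k|\le C\varepsilon N^{p-1},\qquad |v|+|w|\le CN. \tag{17}$$

Also $\|N\|\le2M+1$. It remains to prove (6).

**Case $1<p\le2$.** At each point of the measure space, set $q(h)=\min(h^2N^{p-2},|h|^p)$, with $q(h)=|h|^p$ where $N=0$. This function is nondecreasing in $|h|$, and

$$q(h+h')\le4q(h)+4q(h'),\qquad q(\gamma h)\le\gamma^pq(h)\quad(0\le\gamma\le1).$$

The Taylor remainder of $f$ at an increment $(\alpha,\beta)$ is at most $C(q(\alpha)+q(\beta))$. When $|\alpha|+|\beta|\le N/2$, this follows from the bound $CN^{p-2}$ for the second derivatives. Otherwise every term of the remainder is $O((|\alpha|+|\beta|)^p)$.

On the segment from $v$ to $\xi$, the second derivative of $|h|^p/p$ is at least $(p-1)(|v|+|\xi-v|)^{p-2}$. By (4) and (17),

$$D(\xi,P)\ge c\int q(\xi-v)\,d\mu,\qquad D(\zeta,Q)\ge c\int q(\zeta-w)\,d\mu.$$

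The exponent of $j$ is at least one, so (17) also gives $|v-w|\le C\varepsilon N$. Each of the four increments in (6) is therefore bounded pointwise by

$$CtN+\frac t\varepsilon\big(|\xi-v|+|\zeta-w|\big).$$

Consequently

$$\mathcal E\le C\varepsilon t^2+C\varepsilon(t/\varepsilon)^p\big[D(\xi,P)+D(\zeta,Q)\big].$$

Since $p>1$, this proves (6) for all $t$ below a threshold depending on $\varepsilon$.

**Case $2<p<3$.** Put $\nu=|k|/N$, with $\nu=0$ where $N=0$. Direct differentiation gives

$$|f_k|=\big(m-(m-p)\nu^2\big)\nu^{m-1}N^{p-1}\ge p\,\nu^{m-1}N^{p-1}, \tag{18}$$

and

$$|f_{xx}|\le CN^{p-2},\qquad |f_{xk}|\le C\nu^{m-1}N^{p-2},\qquad |f_{kk}|\le C\nu^{m-2}N^{p-2}.$$

The second derivatives of $f$ are homogeneous of degree $p-2\in(0,1)$ and Hölder continuous of order $p-2$ on the unit sphere of $\mathbb R^3$. Hence they are Hölder continuous of that order on all of $\mathbb R^3$. Taylor's formula yields

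$$\Delta(\alpha,\beta)\le C\int N^{p-2}\big(\alpha^2+\nu^{m-2}\beta^2\big)\,d\mu+C(\|\alpha\|+\|\beta\|)^p. \tag{19}$$

The map $j$ now has exponent $\gamma=1/(p-1)<1$ and is not Lipschitz at zero. It does satisfy

$$|j(A+h)-j(A)|\le C|h|\,|A|^{\gamma-1}\qquad(A,h\in\mathbb R,\ A\ne0).$$

For $|h|\le|A|/2$ this follows by differentiation. Otherwise it follows from the bound $C|h|^\gamma$.

Apply this inequality with $A=f_k$. By (17) and (18), wherever $k\ne0$,

$$|v-w|\le C\varepsilon N\nu^{-(m-1)(1-\gamma)}.$$

Our choice of $m$ gives exactly $2(m-1)(1-\gamma)=m-2$. Therefore

$$\nu^{m-2}|v-w|^2\le C\varepsilon^2N^2. \tag{20}$$

This also holds where $k=0$, because $m>2$.

Write $\xi-w=(\xi-v)+(v-w)$ and $\zeta-v=(\zeta-w)-(v-w)$. Then (19), (20) and Hölder's inequality give

$$\mathcal E\le C\varepsilon t^2+\frac{Ct^2}\varepsilon\big(\|\xi-v\|^2+\|\zeta-w\|^2\big)+C\varepsilon(t/\varepsilon)^p.$$

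For $p\ge2$, the uniform convexity inequality for $|h|^p$ gives $D(\xi,P)\ge c\|\xi-v\|^p$ and $D(\zeta,Q)\ge c\|\zeta-w\|^p$. Using $h^2\le\varepsilon^2+\varepsilon^{2-p}h^p$ for $h\ge0$, we obtain

$$\mathcal E\le C\varepsilon t^2+Ct^2\varepsilon^{1-p}\big[D(\xi,P)+D(\zeta,Q)\big]+C\varepsilon(t/\varepsilon)^p.$$

This implies (6) once $Ct\varepsilon^{1-p}\le1/2$ and $t^{p-2}\le\varepsilon^p$. □

**Remark 2.** The restriction $p<3$ is used only to obtain (20). That estimate needs $m-2\ge2(m-1)(1-\gamma)$, which has a solution $m>2$ precisely when $\gamma>1/2$.

**Proposition 5.** *The following assertions hold.*

*(i) If $X$ is isomorphic to a Hilbert space and satisfies (3), then its unit sphere is admissible.*

*(ii) Let $X$ be finite-dimensional and smooth, and let $\ell^\circ\notin\Sigma$ be a unit functional. Let $e^\circ$ be the unit vector at which $\ell^\circ$ attains its norm. Then some neighbourhood of $e^\circ$ in the unit sphere is admissible.*

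*Proof.* In both cases take $r=2$ and $\psi(x,k)=|x|^2+|k|^2$, where $|\cdot|$ is an equivalent Hilbert norm. Then (A2) holds, the quantities in (5) are bounded, and $\|P-Q\|\le C\varepsilon$. Since $\Delta(\alpha,\beta)=|\alpha|^2+|\beta|^2$,

$$\mathcal E\le C\varepsilon t^2+\frac{Ct^2}\varepsilon\big(\|\xi-v\|^2+\|\zeta-w\|^2+\|v-w\|^2\big). \tag{21}$$

Thus (6) holds for small $t$ whenever

$$D(\xi,P)\ge c\|\xi-v\|^2,\qquad D(\zeta,Q)\ge c\|\zeta-w\|^2,\qquad \|v-w\|\le C\|P-Q\|. \tag{22}$$

(i) Condition (A1) follows from (3). The point $j(P)$ minimizes $L-P$. Applying (3) at the midpoint of $\xi$ and $j(P)$ therefore gives

$$D(\xi,P)\ge\kappa_0\|\xi-j(P)\|^2/8$$

for all $\xi$ and $P$. Together with the identity $D(w,P)+D(v,Q)=\langle P-Q,v-w\rangle$, this proves (22).

(ii) Choose $b>0$ so that $j=\nabla H$ is Lipschitz on $B_{3b}(\ell^\circ)$. For $P\in B_{2b}(\ell^\circ)$ and $\|S\|\le b$, the inequality $D(\xi,P+S)\ge0$ gives

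$$D(\xi,P)\ge\langle S,\xi-j(P)\rangle-C\|S\|^2.$$

Take $S$ in a direction norming $\xi-j(P)$, with $\|S\|$ a small fixed multiple of $\|\xi-j(P)\|$. This proves (22) for $P,Q\in B_{2b}(\ell^\circ)$ and $\xi,\zeta\in B$.

By smoothness, $D(e^\circ,P)=0$ only for $P=\ell^\circ$. Continuity, coercivity in $P$ and compactness give $\delta,c_0>0$ such that

$$D(\xi,P)\ge c_0\qquad\text{if }\|\xi-e^\circ\|\le2\delta\text{ and }\|P-\ell^\circ\|\ge b. \tag{23}$$

Let $E$ consist of the unit vectors in $B_\delta(e^\circ)$, and suppose that $\operatorname{dist}(\xi,E)\le\delta$. If $\|P-\ell^\circ\|\ge b$, then (21) and (23) give (6) for small $t$. Otherwise $P,Q\in B_{2b}(\ell^\circ)$, provided $\varepsilon_0$ is small, and (22) applies. This proves (A3).

Finally, suppose that $e\in E$, $\xi\in B$ and $\|e+\xi\|=2$. A unit functional $P$ norming $e+\xi$ satisfies $D(e,P)=D(\xi,P)=0$. By (23), $P\in B_b(\ell^\circ)$, and so $e=j(P)=\xi$. Compactness now gives (A1). □

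## 6 Convergence of Linear Approximations

*Proof of Theorem 1.* All the spaces in the theorem are uniformly smooth. If $s(x^\circ)=0$, then $\varphi$ is strictly differentiable at $x^\circ$ with derivative zero. Otherwise, normalize so that $x^\circ=0$, $\varphi(0)=0$ and $s(0)=1$. Take $\ell_\rho$ from Proposition 3, and choose unit vectors $e_\rho$ with $\langle\ell_\rho,e_\rho\rangle=1$.

We claim that $\ell_\rho$ converges if there are an admissible set $E$ and a sequence $\rho_i\downarrow0$ with $e_{\rho_i}\in E$.

Fix $c\in(0,1)$, and take $R,\eta,\lambda$ from Theorem 2. Put

$$d=\frac\rho{R+1},\qquad K=\operatorname{Lip}(\varphi,B_\rho),\qquad u(x)=\frac{\varphi(dx)}{Kd}.$$

For every sufficiently small $\rho$, assumptions (i) and (ii) of Theorem 2 hold with $\ell=\ell_\rho$, and $3/K>3-\eta$. Fix such a $\rho$ and set $\sigma_i=\rho_i/(2d)$. By (2),

$$\frac{u(2\sigma_ie_{\rho_i})-u(-\sigma_ie_{\rho_i})}{\sigma_i}\longrightarrow\frac3K.$$

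Theorem 2 therefore gives $\langle\ell_\rho,e_{\rho_i}\rangle\ge1-c$ for all large $i$. For any two sufficiently small radii $\rho,\rho'$ we can use the same $i$, and obtain

$$\|\ell_\rho+\ell_{\rho'}\|\ge2-2c.$$

Since $X^*$ is uniformly convex and $c$ is arbitrary, $\ell_\rho$ converges in norm. This proves the claim.

In cases (i) and (ii), the whole unit sphere is admissible by Propositions 4 and 5(i). Hence $\varphi$ is Fréchet differentiable at $0$.

Now let $X$ be finite-dimensional and smooth. If $\ell_{\rho_i}\to\ell^\circ\notin\Sigma$, then $e_{\rho_i}\to e^\circ$. Proposition 5(ii) and the claim give differentiability. This proves the last assertion of the theorem.

For (iii), note that (2) implies $\|\ell_\rho-\ell_{\rho'}\|\to0$ as $\rho\downarrow0$, uniformly for $\rho/2\le\rho'\le\rho$. The limit points of $\ell_\rho$ are thus those of the bounded sequence $\ell_{2^{-i}}$, whose consecutive differences tend to zero. They form a connected set. At a point of nondifferentiability this set would have more than one element and would lie in $\Sigma$, which is impossible. □

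*Proof of Corollary 1.1.* By Proposition 2 and the upper semicontinuity of $s$, the equality $\hat\tau[\varphi](x^\circ)=\tau[\varphi](x^\circ)$ says that $s$ is continuous at $x^\circ$. The continuity points of $s$ form a dense $G_\delta$ set. Strict differentiability implies the equality by [10, Theorem 2].

Conversely, let $s$ be continuous at $x^\circ$. The case $s(x^\circ)=0$ was treated above, so assume $s(x^\circ)=1$. By Theorem 1 and Proposition 2, $s=\|\nabla\varphi\|$ on $\Omega$. Put $\ell=\nabla\varphi(x^\circ)$, let $x_i\to x^\circ$, and choose unit vectors $e_i$ with $\langle\nabla\varphi(x_i),e_i\rangle=s(x_i)$.

Given $c\in(0,1)$, take $R,\eta,\lambda$ from Theorem 2. Put $K=\operatorname{Lip}(\varphi,B_{(R+2)d}(x^\circ))$ and

$$u_i(x)=\frac{\varphi(x_i+dx)-\varphi(x_i)}{Kd}.$$

If $d$ is fixed and small, then for all large $i$ the function $u_i$ satisfies (i) and (ii) of Theorem 2, and $3s(x_i)/K>3-\eta$. Differentiability at $x_i$ gives (iii), with $e=e_i$ and $\sigma$ small. Hence $\langle\ell,e_i\rangle\ge1-c$ for large $i$.

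It follows that $\|\ell+\nabla\varphi(x_i)/s(x_i)\|\to2$. By uniform convexity of $X^*$, $\nabla\varphi(x_i)\to\ell$. The derivative is therefore continuous at $x^\circ$, and the mean value theorem gives strict differentiability. □
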